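# Characterizing Statistical Query Learning by Expanding One Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the lower bound of Blum, Furst, Jackson, Kearns, Mansour and Rudich [3]: weakly learning a class that contains $d$ nearly uncorrelated functions takes $d^{1/3}/2$ statistical queries of tolerance $1/d^{1/3}$. The proof answers every query as if the labels were coin flips, and bounds the total squared error of each answer by expanding one square. It invokes no outside result, not even the Cauchy–Schwarz inequality.

We obtain all the constants of the original theorem, for $d\ge3$ rather than $d\ge16$. The original proof tacitly assumes that the hypothesis is one of the $d$ functions, and its error threshold is false for unrestricted hypotheses. For those, the same square gives the correct threshold, up to a factor of 2 in the advantage.

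## 1 Introduction and History

In Kearns's statistical query model [8], a learner sees approximate expectations in place of examples. Blum et al. [3] showed that the cost of weak learning in this model is governed by the number of nearly uncorrelated functions in the class. Our subject is their main theorem, the lower bound [3, Theorem 12]. Their separate results on membership queries are not treated here.

The original proof shows that the given functions are linearly independent, perturbs the distribution to have full support, completes the functions to a basis, and extends that basis to labeled examples. Two further lemmas then control the coefficients of a query. Yang [12] later strengthened the bound.

The simplest earlier proof we know is due to Szörényi [11], and is reproduced in Reyzin's survey [10]. It first passes to correlational queries and forms the set $A$ of targets whose correlation with a query is at least the tolerance $\tau$. It bounds the correlation of the query with $\sum_{i\in A}f_i$ from below using the threshold, and from above using Cauchy–Schwarz and the expansion of a square. It then solves for $|A|$, repeats for negative correlations, and sums over the queries. This gives $(d\tau^2-1)/2$ queries when the pairwise correlations are at most $1/d$.

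Of these steps we keep only the expansion and the final sum. A one-line identity handles general queries. There are no threshold sets, no cases by sign, no use of Cauchy–Schwarz and no quadratic inequality to solve. The point is that the textbook proof of Bessel's inequality already works for nearly uncorrelated functions, because it produces fewer than $d^2$ cross terms, each at most $1/d^3$. Section 4.2 shows that rescaling the square handles correlations $1/d$ as well.

The ingredients are not new, and we claim only the shorter route.

- The coin-flip answers are those used in [3]. Our identity (1) is a form of the query decomposition in [3] and in Bshouty and Feldman [6].
- Bessel inequalities for almost orthogonal systems go back to Boas [4] and Bellman [1]. The form in Section 4.2 is that of Bombieri and Selberg [5].
- Summing squared correlations is standard for exactly orthogonal classes. Malach and Shalev-Shwartz [9] develop this as a variance method, and Foroughmand-Araabi and Goliaei [7] use a version for covariance operators.

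## 2 Definitions and Notation

### 2.1 The Statistical Query Learning Model

Let $\mathcal F$ be a class of functions from $\{0,1\}^n$ to $\{+1,-1\}$, and let $D$ be a distribution on $\{0,1\}^n$. In every expectation, $x$ is drawn from $D$ and $y$ is an independent uniform element of $\{+1,-1\}$.

The *correlation* of $f$ and $h$ is $\mathbf E[fh]$. The *error* of a hypothesis $h$ on a target $f$ is $(1-\mathbf E[fh])/2$, which equals $\mathbf{Pr}[h\ne f]$ for boolean $h$. A randomized hypothesis is identified with its mean, a function into $[-1,1]$.

A *query* is a function $g:\{0,1\}^n\times\{+1,-1\}\to[-1,1]$ together with a *tolerance*. An answer is *valid* for $f$ if it differs from $\mathbf E[g(x,f(x))]$ by at most the tolerance.

An algorithm is a rule that maps the answers so far to a new query or a final hypothesis. It must succeed for every target and all valid answers, so we may fix its random bits. Algorithms that are allowed to fail are covered in Section 4.2.

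We assume that an algorithm respects its limits on the number and tolerance of queries whatever answers it receives. To enforce this, halt it with a fixed permitted hypothesis just before a violation. No valid run is affected.

### 2.2 The Statistical Query Dimension

**Definition 1** ([3]) *Functions $f_1,\dots,f_d\in\mathcal F$ are* witnesses *if $|\mathbf E[f_if_j]|\le1/d^3$ whenever $i\ne j$. The largest $d$ for which $d$ witnesses exist is* SQ-DIM$(\mathcal F,D)$.

A subset of a set of witnesses is again a set of witnesses. So $d$ witnesses exist whenever SQ-DIM$(\mathcal F,D)\ge d$.

## 3 Characterizing Statistical Query Learning

**Theorem 1** *(Lower Bound) Suppose* SQ-DIM$(\mathcal F,D)\ge d\ge3$, *with witnesses $f_1,\dots,f_d$. Consider an algorithm that makes fewer than $d^{1/3}/2$ queries, each of tolerance at least $1/d^{1/3}$.*

*(a) If its hypothesis is always one of the $f_i$, then for some target and some valid answers its error exceeds $1/2-1/d^3$.*

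*(b) With no restriction on its hypothesis, for some target and some valid answers its error exceeds $1/2-1/\sqrt d$.*

Part (a) is Theorem 12 of [3]. The condition on the hypothesis is missing from the printed statement, but Blum's clarification [2] records that the proof assumes it. Section 4.1 shows that the condition cannot be dropped.

For completeness we include the easy converse. Its proof is that of [3, Theorem 13], with the constants corrected (see Section 4.1).

**Theorem 2** *(Upper Bound) Suppose* SQ-DIM$(\mathcal F,D)=d$, *and put $\theta=1/(d+1)^3$. Then $d$ queries of tolerance $\theta/3$ suffice to reach error at most $1/2-\theta/6$.*

Before the proofs, we note that part (b) gives the principal application in [3], for arbitrary hypotheses.

**Corollary 3** *Under the uniform distribution, polynomially many queries of inverse polynomial tolerance cannot give an inverse polynomial advantage on $n$-term DNF formulas or on $n$-leaf decision trees.*

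**Proof:** Both classes contain every parity of $k=\lfloor\log_2n\rfloor$ variables, and distinct parities have correlation 0. Apply Theorem 1(b) with $d=\binom nk=n^{\Omega(\log n)}$. □(Corollary 3)

**Proof of Theorem 2:** Take a maximal subset of $\mathcal F$ whose pairwise correlations are at most $\theta$ in absolute value. It has at most $d$ members, since any $d+1$ of them would be witnesses. By maximality, the target has absolute correlation above $\theta$ with some member, possibly itself.

For each member $f$, ask the query $yf(x)$ with tolerance $\theta/3$. Some answer exceeds $2\theta/3$ in absolute value. The corresponding member, multiplied by the sign of that answer, has correlation above $\theta/3$ with the target. □(Theorem 2)

**Proof of Theorem 1:** Answer every query $g$ with $\mathbf E[g(x,y)]$, as if the label were a coin flip. This defines a single run, ending in a hypothesis $h$, that does not depend on the target.

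The quantity $1+yf_i(x)$ is 2 when $y=f_i(x)$ and 0 otherwise. So if the target is $f_i$, our answer to $g$ is off by

$$a_i=\mathbf E[g(x,f_i(x))]-\mathbf E[g(x,y)]=\mathbf E[y\,g(x,y)\,f_i(x)].\tag{1}$$

In particular $|a_i|\le1$. Now expand a square:

$$0\le\mathbf E\Big[\Big(yg-\sum_ia_if_i\Big)^2\Big]=\mathbf E[g^2]-2\sum_ia_i^2+\sum_ia_i^2+\sum_{i\ne j}a_ia_j\mathbf E[f_if_j].$$

The first term is at most 1 and the last is at most $d^2/d^3$, so

$$\sum_ia_i^2\le1+\frac1d.\tag{2}$$

Summed over all queries of the run, the squared errors total less than $d^{1/3}(1+1/d)/2$. A target for which some answer is invalid contributes more than $d^{-2/3}$ to this total. There are therefore fewer than $(d+1)/2$ such targets, and *the whole run is valid for at least $d/2$ of the $f_i$*.

(a) Since $d/2>1$, one of these targets is not $h$. Its correlation with $h$ is at most $1/d^3$, so the error is at least $1/2-1/(2d^3)$.

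(b) Applying (2) to $g(x,y)=yh(x)$ gives $\sum_i\mathbf E[hf_i]^2<2$. So one of these targets has $\mathbf E[hf_i]^2<4/d$, and the error exceeds $1/2-1/\sqrt d$. □(Theorem 1)

The clarification [2] also suggests a variant in which the hypothesis is unrestricted but the last query must ask for its error. The proof covers this as it stands. That query is $yh(x)$, and our answer 0 reports an error of exactly $1/2$.

## 4 Sharpness and Extensions

Nothing in this section is needed for the proofs above.

### 4.1 The Two Changes to the Printed Statements

To see that Theorem 1(a) needs its condition, let $d=4^m$ with $m\ge2$, and let $(u,v)$ be uniform on $\{0,1\}^m\times\{0,1\}^m$. For $a,b\in\{0,1\}^m$ define

$$f_{a,b}(u,v)=(-1)^{a\cdot v+b\cdot u+a\cdot b},\qquad h(u,v)=(-1)^{u\cdot v}.$$

Up to sign, the $f_{a,b}$ are $d$ distinct parities, so they are witnesses. Yet

$$\mathbf E[hf_{a,b}]=\mathbf E\big[(-1)^{(u+a)\cdot(v+b)}\big]=\mathbf{Pr}[u=a]=1/\sqrt d.$$

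Thus $h$ has error $1/2-1/(2\sqrt d)$ on every one of these targets, with no queries at all. The threshold $1/2-1/d^3$ is therefore false for unrestricted hypotheses, and the advantage in Theorem 1(b) is optimal within a factor of 2.

The upper bound is printed in [3] with tolerance and advantage both equal to $1/(3d^3)$. These constants fail at $d=1$. Take three functions that equal $-1$ exactly on three disjoint sets, each of probability $3/16$. Any two disagree with probability $3/8$ and have correlation $1/4$, so the dimension is 1. The three true answers to any query lie in an interval of length $3/4$, so two targets share a valid answer at tolerance $1/3$. No hypothesis has error at most $1/6$ on both.

### 4.2 Randomized Algorithms and Larger Correlations

**Theorem 4** *Let $f_1,\dots,f_d\in\mathcal F$ satisfy $|\mathbf E[f_if_j]|\le\gamma$ for $i\ne j$, and put $\lambda=1+(d-1)\gamma$. Let $\tau,\alpha>0$, and draw the target uniformly from the $f_i$. There is a valid way of answering under which any randomized algorithm, making at most $q$ queries of tolerance at least $\tau$, has*

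$$\mathbf{Pr}\Big[\text{error}\le\frac12-\alpha\Big]\le\frac\lambda d\Big(\frac q{\tau^2}+\frac1{4\alpha^2}\Big).$$

**Proof:** Define $a_i$ by (1) and put $s=\sum_ia_i^2$. Since $|a_ia_j|\le(a_i^2+a_j^2)/2$, we have $\mathbf E[(\sum_ia_if_i)^2]\le\lambda s$. Hence

$$0\le\mathbf E\Big[\Big(yg-\frac1\lambda\sum_ia_if_i\Big)^2\Big]\le1-\frac{2s}\lambda+\frac s\lambda,$$

and $s\le\lambda$ takes the place of (2).

Give the coin-flip answer whenever it is valid, and the exact answer otherwise. Fix the algorithm's random bits and consider the run with only coin-flip answers. It is invalid for at most $q\lambda/\tau^2$ targets, and its hypothesis has correlation at least $2\alpha$ with at most $\lambda/(4\alpha^2)$ targets. On every other target the algorithm follows this run and has error above $1/2-\alpha$. Divide by $d$ and average over the random bits. □(Theorem 4)

With $\gamma=1/d^3$, $\tau=\alpha=d^{-1/3}$ and $q\le d^{1/3-\epsilon}$, the success probability is at most $2d^{-\epsilon}+d^{-1/3}/2$. This proves the closing remark of [3] on randomized algorithms.

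With $\gamma=1/d$, an algorithm that always reaches correlation $\tau$ needs $q>d\tau^2/2-1$. This is Szörényi's trade-off up to an additive $1/2$.

## References

[1] R. Bellman. Almost orthogonal series. *Bulletin of the American Mathematical Society*, 50:517–519, 1944.

[2] A. Blum. Clarifications to [BFJKMR94]. Web note, 2006. https://home.ttic.edu/~avrim/Papers/dnf_sq_notes.html

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of the 26th Annual ACM Symposium on Theory of Computing*, pages 253–262, 1994.

[4] R. P. Boas. A general moment problem. *American Journal of Mathematics*, 63:361–370, 1941.

[5] E. Bombieri. A note on the large sieve. *Acta Arithmetica*, 18:401–404, 1971.

[6] N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *Journal of Machine Learning Research*, 2:359–395, 2002.

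[7] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

[8] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[9] E. Malach and S. Shalev-Shwartz. When hardness of approximation meets hardness of learning. arXiv:2008.08059, 2020.

[10] L. Reyzin. Statistical queries and statistical algorithms: foundations and applications. arXiv:2004.00557, 2020.

[11] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. In *Algorithmic Learning Theory*, 2009.

[12] K. Yang. New lower bounds for statistical query learning. In *Conference on Computational Learning Theory*, 2002.
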